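\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\price}{\mathit{price}}
\newcommand{\str}{s^{\mathrm{tr}}}
\newcommand{\maj}{\mathrm{maj}}

\begin{document}
\title{Data Curation When Agents May Abstain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A curator pays privacy-aware agents for their data with the data of the others.
Shahmoon, Smorodinsky and Tennenholtz showed that truthful sharing can be made
an equilibrium exactly when no agent's privacy price exceeds her value for the
answer. Does this survive a small chance that some agents abstain? Can a better
protocol, or a better statistic, make it survive? For independent uniform bits
we prove one bound that covers all protocols, Boolean statistics and price
functions of their one-shot model. If the curator's own bit has negligible value
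and prices rise steeply with disclosure, then a vanishing expected fraction of
suitably correlated abstainers lowers the largest sustainable price from $1/2$
to $1/4$ of the profit from a correct guess. The constant is sharp. For a
weighted majority of many agents we give a protocol that tolerates abstainers at
every price below $1/4$, and whose only pure equilibrium without them is
truthful. For general prices the bound is an area rule. Ties aside, a curator
who observes the agents' beliefs attains it asymptotically for the same
majority.
\end{abstract}

\section{Introduction}

Think of a service that tells its users whether most of them exceeded their data
plan this month. Each user decides in advance how much noise her device will add
to her report. Accurate reports cost privacy, and the service, which we call the
center, has no money to offer. She can only decide how much of the collected
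data each user will see.

Shahmoon, Smorodinsky and Tennenholtz~\cite{SST} model this situation with $N$
agents and a center, each holding one bit, and a Boolean social function $g$
that every agent wants to guess. They call an agent \emph{fanatic} if the price
of revealing her bit exceeds her gain from learning $g$. They prove that some
protocol has a truthful equilibrium if and only if nobody is fanatic. If the
center's bit is of some use, their competitive protocol has no other pure
equilibrium. Suppose that a correct guess is worth $1$ and that $g$ is the
majority of many bits. Then truthfulness can be sustained at every price below
$1/2$.

They also ask for stability guarantees, and offer one: in their fair competitive
protocol a truthful agent receives all the collected data, whatever the others
do. This does not promise that much data will be collected. We ask how far the
guarantee can be improved. We allow an agent to \emph{abstain}, that is, to
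disclose nothing whatever she is offered. Abstention is rare, and the agents
have private beliefs about it, derived from a common prior. We would like almost
everybody to remain truthful in at least one equilibrium.

First, we bound what any protocol can achieve (Theorem~\ref{thm:area}). For
every social function of uniform bits we construct beliefs under which, with
probability $1-\varepsilon$, only boundedly many agents abstain. For a symmetric
function of many bits, with that probability nobody abstains. Nevertheless, no
agent is ever truthful unless the area under a certain price curve is at most
the area under an arcsine curve, up to an arbitrarily small error. The bound
holds for mixed equilibria, and even if the center observes everybody's beliefs.
When the center's bit has negligible value and the price rises steeply with
disclosure, it rules out every price above $1/4$. When the price is proportional
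to the center's advantage in guessing the agent's bit, it rules out every price
above $0.408$.

Second, we show that $1/4$ is the right constant (Theorem~\ref{thm:protocol}).
For a weighted majority of many bits and any price functions bounded by
$\theta<1/4$, we construct a protocol that keeps the fairness and the unique pure
equilibrium of~\cite{SST}. Whatever the beliefs are, it has an equilibrium in
which the expected number of non-truthful agents is at most $4/(1-4\theta)$
times the expected number of abstainers. Thus, when the center's bit has
negligible value, a stable guarantee that depends only on the price of
truthfulness reaches exactly half of the price allowed by~\cite{SST}
(Corollary~\ref{cor:half}).

Third, for a center who observes beliefs and any common price function, the area
rule determines how much information can be collected for this majority, ties
aside. No social function in which the center's bit has negligible value does
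asymptotically better (Theorem~\ref{thm:informed}).

Finally, we allow biased bits and any number of agents. For steep prices, at most
a $2-\sqrt2\approx0.586$ share of the value of the other agents' data can be
charged (Theorem~\ref{thm:biased}). An example sustains a share of $0.557$, so
the factor of one half does depend on the bits being uniform.

\section*{Related Work}

The closest work is~\cite{SST}, whose model we use. Data also serves as the
reward for data in the mechanisms of Karimireddy, Guo and Jordan~\cite{KGJ} and
of Hakim, Papadimitriou and Yannakakis~\cite{HPY}. Bassily et
al.~\cite{BDSZZ} study sharing when agents choose their own privacy levels. We
know of no earlier bound on what such mechanisms can collect when the
willingness to take part is not common knowledge.

That improbable types can overturn an equilibrium goes back to
Rubinstein~\cite{Rub} and to Carlsson and van Damme~\cite{CvD}. Our notion of
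stability is a large-population variant of the robustness of Kajii and
Morris~\cite{KM}. We borrow three devices from this literature: noisy signals of
a common state~\cite{CvD,FMP}, types built from a random ranking, as in Oyama and
Takahashi~\cite{OT}, and Ui's maximization of an expected potential~\cite{Ui}.
Those papers analyze a given game. Here the center chooses the game after seeing
the beliefs, and her game need not be continuous, supermodular or a potential
game. We also optimize over the social function.

The arcsine curve comes from Borell's inequality~\cite{Bor}, through the
Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz~\cite{MOO}. We
use the two-function version of Dinur, Mossel and Regev~\cite{DMR}.
Mossel~\cite{Mos} showed that majority is the most predictable balanced
low-influence function from a random sample of its bits. Our
Lemma~\ref{lem:value} is a variant that holds uniformly over all the channels
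that the agents might choose.

In the proof of Theorem~\ref{thm:area} the agents' incentives reduce to a
recursion known from spatially coupled codes~\cite{KRU}. Yedla, Jian, Nguyen and
Pfister~\cite{YJNP} proved an area rule for such recursions. Our curves need not
be smooth, so we give a short direct proof of the inequality that we need.
Lastly, He, Sandomirskiy and Tamuz~\cite{HST} characterize how informative two
independent signals can be about a binary state. Lemma~\ref{lem:two} is an
elementary instance of their trade-off, and its constant arises in their welfare
analysis for equally likely states.

\section{The Model}

We recall the model of~\cite{SST}. The center holds $b_0$, and agent
$i\in\{1,\dots,N\}$ holds $b_i$. The bits are independent and, except in
Section~\ref{sec:biased}, uniform. The social function is
$g:\{0,1\}^{N+1}\to\{0,1\}$. A \emph{strategy} is a pair $s=(p,q)\in[0,1]^2$. It
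sends the message $m_i=0$ with probability $p$ if $b_i=0$ and with probability
$q$ if $b_i=1$, and otherwise sends $m_i=1$. The \emph{truthful} strategy is
$\str=(1,0)$. We call the strategies with $p=q$ \emph{silent}. The function
$\price_i:[0,1]^2\to\mathbb R_+$ is continuous, vanishes exactly on the silent
strategies, and is largest at $\str$. We scale each agent's utility so that a
correct guess of $g$ is worth $1$.

We add one ingredient. A \emph{type space} consists of a finite set of types for
each agent and a common prior on type profiles $(t_1,\dots,t_N)$. Types are
independent of the bits, and every type has positive probability. Each type is
either \emph{active} or \emph{abstaining}. The game runs as follows.
\begin{enumerate}
\item The center, who knows the type space, announces a protocol.
\item Each agent learns her type. The agents then commit simultaneously to
strategies $\vec s=(s_1,\dots,s_N)$ and pay their prices. Abstaining types must
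play $(0,0)$.
\item The bits and the messages $m=(m_0,\dots,m_N)$ are drawn, where $m_0=b_0$.
\item For every $j$, agent $i$ receives a bit whose distribution the protocol
specifies as a measurable function of $\vec s$ and $m_j$. She guesses $g$ from
these bits, $\vec s$, her type, $b_i$ and $m_i$.
\end{enumerate}
The \emph{original game} of~\cite{SST} has a single, active, type for each agent.
We say that an agent receives \emph{everything} if her reply is $m$, and
\emph{nothing} if it consists of independent fair coins. An \emph{informed}
protocol may also depend on the type profile. Ordinary protocols are a special
case, and all our impossibility results hold for informed ones.

An \emph{equilibrium} gives each active type a probability distribution that is
concentrated on her best replies. A strategy is \emph{used} by a type if it lies
in the support of her distribution.

\subsection{A Preliminary Result}

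For $T\subseteq\{0,\dots,N\}$, let $e(T)$ be the least probability of error in
guessing $g$ from $(b_j)_{j\in T}$. Let $e_i(s_{-i})$ be the least probability of
error in guessing $g$ from $b_i$ and $(m_j)_{j\ne i}$. The \emph{value} of the
collected data to agent $i$ is
\[
W_i(s_{-i})=e(\{i\})-e_i(s_{-i})\in[0,\tfrac12].
\]
We measure utilities net of $1-e(\{i\})$, which the agent can earn alone. She is
fanatic if $\price_i(\str)>e(\{i\})$.

\begin{lemma}\label{lem:part}
In every equilibrium of an informed protocol, every strategy $s$ used by a type
$t_i$ satisfies $\price_i(s)\le\E[W_i(s_{-i})\mid t_i]$.
\end{lemma}

\begin{proof}
The claim is trivial for abstaining types. An active type gets at least $0$ by
staying silent. Whatever she plays, her reply is a randomized function of the
types, $\vec s$ and $m$. Given $\vec s$, the types are independent of $(b,m)$,
and $m_i$ adds nothing to $b_i$. So $s$ earns at most
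$\E[W_i(s_{-i})\mid t_i]-\price_i(s)$. This proves the inequality for best
replies, and continuity of $\price_i$ extends it to the support.\qed
\end{proof}

\section{The Value of Partial Information}

In this section we compare the value of the data with a single curve. Write
$x_j=(-1)^{b_j}$, and let $y_j=\E[x_j\mid s_j,m_j]$. The \emph{precision} of a
strategy $s=(p,q)$ is the second moment of $y_j$ when $s_j=s$:
\[
r(s)=\frac{(p-q)^2}{(p+q)(2-p-q)},\qquad r(s)=0\text{ if }p=q.
\]
Since $|p-q|\le p+q\le2-|p-q|$, we have
\begin{equation}\label{eq:prec}
r(s)\le\frac{|p-q|}{2-|p-q|}\le|p-q|.
\end{equation}
In particular $r$ is continuous. Also $r(\str)=1$.

Let $A=e(\emptyset)$ be the value of the answer to an outsider, and let
$D=e(\emptyset)-e(\{0\})$ be the value of the center's bit to him. Put
\[
\Psi_g(r)=D+(A-D)\,\frac2\pi\arcsin\sqrt r,
\qquad
\Psi(r)=\frac1\pi\arcsin\sqrt r .
\]
Both functions are nondecreasing, with values in $[0,\frac12]$, and
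$\Psi_g\le\Psi+D$. The identity $\arcsin\sqrt r+\arcsin\sqrt{1-r}=\pi/2$ gives
$\int_0^1\Psi_g=(A+D)/2$ and $\int_0^1\Psi=1/4$. We call $g$ \emph{symmetric} if
it is invariant under permutations of $b_1,\dots,b_N$.

\begin{lemma}[Value Lemma]\label{lem:value}
For every $\eta>0$ there is $K$ such that, for every $N$ and $g$, some set $J$ of
at most $K$ agents has the following property. Let $r\in[0,1]$. Suppose that the
agents draw their strategies independently, that those in $J$ are silent, and
that $\E\,r(s_j)\le r$ for all $j$. Then
\[
\E\,W_i(s_{-i})\le\Psi_g(r)+\eta\qquad\text{for every agent }i\notin J.
\]
If $g$ is symmetric and $N>K$, then $J$ is empty.
\end{lemma}

\paragraph{Intuition.} The set $J$ contains the influential agents. Once they are
silent, the remaining messages act like Gaussian observations, and only their
precision matters. Among Gaussian events of a given probability, half-spaces are
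the easiest to predict.

The curve $\Psi$ is attained by majority. For odd $N\ge3$, let $\maj_N$ be the
symmetric function that equals $0$ exactly when $2x_0+x_1+\dots+x_N>0$. The
center has weight two so that her bit can change an agent's guess.

\begin{lemma}\label{lem:maj}
Let $g=\maj_N$. Then $e(\{i\})>e(\{0,i\})$, and $e(\{0,i\})\to\frac12$ as
$N\to\infty$. In particular $D\to0$. Moreover, there are numbers
$0\le\gamma_N\to0$ such that for all $i$ and $\vec s$,
\[
W_i(s_{-i})\ge\Psi\Big(\frac1N\sum_{j=1}^N r(s_j)\Big)-\gamma_N .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{The Area Bound}

This section contains the main results. The \emph{price curve} records the
cheapest way to buy a given precision:
\[
C(r)=\min\{\price_i(s): 1\le i\le N,\ r(s)\ge r\},\qquad r\in[0,1].
\]
It is nondecreasing. It is also left-continuous: if $r_n\uparrow r$, then a limit
point of minimizers for the $r_n$ is feasible for $r$.

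\subsection{Impossibility}

\begin{theorem}[Area Bound]\label{thm:area}
For every $\eta>0$ there is $K$ with the following property. For every $N$, $g$
and $\varepsilon\in(0,1)$ there are a set $J$ of at most $K$ agents and a type
space such that:
\begin{enumerate}
\item With probability at least $1-\varepsilon$, no agent outside $J$ abstains.
If $g$ is symmetric and $N>K$, then $J$ is empty.
\item For all price functions, all informed protocols and all equilibria, the
largest precision $M$ of a strategy used by any type satisfies
\begin{equation}\label{eq:area}
\int_u^M C(r)\,dr\le\int_u^M\big(\Psi_g(r)+\eta\big)\,dr
\qquad\text{for every }u\in[0,M].
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{Intuition.} Each agent gets a noisy reading of a common state, and
abstains only after an extreme reading. Suppose that agents can only be silent or
truthful, and consider the lowest reading after which someone is truthful. An
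agent with this reading thinks that the fraction of agents with a lower reading
is roughly uniform on $[0,1]$, and all of those agents are silent. So she will
pay at most the average of $\Psi_g$. The center can soften this by asking for
intermediate precisions after intermediate readings. Summing over these steps
gives~\eqref{eq:area}.

\begin{proof}
Take $K$ and $J$ from Lemma~\ref{lem:value} with error $\eta/2$. Fix integers
$w\ge1/\eta$ and $L\ge2w/\varepsilon$. Draw $\omega$ uniformly from
$\{1,\dots,L\}$ and $\xi_1,\dots,\xi_N$ uniformly from $\{0,\dots,w-1\}$, all
independently, and put $t_i=\omega+\xi_i$. Agents in $J$ always abstain. Any
other agent is active exactly when $w\le t_i\le L$. They are all active when
$w\le\omega\le L-w+1$, which has probability at least $1-2w/L\ge1-\varepsilon$.
An active type $t$ regards $\omega$ as uniform on $\{t-w+1,\dots,t\}$.

Fix prices, a protocol, an equilibrium and $u\in[0,M]$. For every integer $t$,
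let $X(t)$ be the maximum of $u$ and of the precisions of all strategies used by
types $t'\le t$, of any agent. The maximum exists because supports are compact.
The sequence $X$ is nondecreasing, equals $u$ for $t<w$, and equals $M$ for
$t\ge L$. For every integer $\omega$ put
\[
Y(\omega)=\frac1w\sum_{k=0}^{w-1}X(\omega+k).
\]
Write $\Delta X(t)=X(t)-X(t-1)$, and define $\Delta Y$ likewise. Then $Y$ also
rises from $u$ to $M$, and
\begin{equation}\label{eq:step}
0\le\Delta Y(\omega)=\frac1w\sum_{k=0}^{w-1}\Delta X(\omega+k)\le\frac{M-u}{w}.
\end{equation}

Given $\omega$, the pairs $(t_j,s_j)$ are independent across agents, and
$\E[r(s_j)\mid\omega]\le Y(\omega)$. If $\Delta X(t)>0$, then an active type $t$
of some agent outside $J$ uses a strategy of precision $X(t)$. It costs at least
$C(X(t))$. By Lemma~\ref{lem:part}, and Lemma~\ref{lem:value} applied given
$\omega$,
\[
C(X(t))\le\frac1w\sum_{k=0}^{w-1}\Psi_g(Y(t-k))+\frac\eta2 .
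\]
Multiply by $\Delta X(t)$, sum over $t$, and substitute $\omega=t-k$. The
equality in~\eqref{eq:step} gives
\[
\sum_t C(X(t))\,\Delta X(t)\le
\sum_\omega\Psi_g(Y(\omega))\,\Delta Y(\omega)+\frac\eta2(M-u).
\]
Both sums run over the integers and have finitely many nonzero terms. The left
side is at least $\int_u^MC$, since $C$ is nondecreasing. The sum on the right
exceeds $\int_u^M\Psi_g$ by at most
\[
\sum_\omega\big(\Psi_g(Y(\omega))-\Psi_g(Y(\omega-1))\big)\Delta Y(\omega)
\le\frac12\cdot\frac{M-u}{w}\le\frac\eta2(M-u).
\]
This proves~\eqref{eq:area}.\qed
\end{proof}

\begin{corollary}\label{cor:steep}
Consider any equilibrium in the type space of Theorem~\ref{thm:area}, and put
$\beta=(A+D)/2+\eta$.
\begin{enumerate}
\item If $\int_0^1C>\beta$, then no agent is ever truthful.
\item If every agent's price is $\theta|p-q|^\alpha$, with $\theta,\alpha>0$, then
$M\le\big((1+\alpha)\beta/\theta\big)^{1/\alpha}$. For $\theta>\beta$ this tends
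to $0$ as $\alpha\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is~\eqref{eq:area} with $u=0$ and $M=1$. For the second, assume
$M>0$. By~\eqref{eq:prec} we have $C(r)\ge\theta r^\alpha$. The average of
$\Psi_g$ on $[0,M]$ is at most its average on $[0,1]$. So~\eqref{eq:area} with
$u=0$ gives $\theta M^\alpha/(1+\alpha)\le\beta$.\qed
\end{proof}

Small $\alpha$ describes agents who bear most of the price as soon as they
disclose anything. The bound also has force for prices that are not steep.

\begin{example}
The center can guess $b_i$ from $m_i$ with probability $(1+|p-q|)/2$. Let the
price be $\theta|p-q|$, in proportion to her advantage. By~\eqref{eq:prec},
$C(r)\ge2\theta r/(1+r)$, so $\int_0^1C\ge2\theta(1-\ln2)$. Suppose that
\[
\theta>\frac1{8(1-\ln2)}\approx0.4074
\]
and that $D$ and $\eta$ are small enough. Then, in the type space of
Theorem~\ref{thm:area}, no equilibrium of any protocol has a truthful agent. In
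the original game with $\maj_N$ and $N$ large, every fixed $\theta<1/2$ admits a
truthful equilibrium.
\end{example}

\subsection{Existence}

We now construct an ordinary protocol that reaches the price $1/4$. Let $g$ be
symmetric. Let $W(k)$ be the value of the data to an agent when $k$ others are
truthful and the rest are silent. It is nondecreasing in $k$. Put
$\overline W=\frac1N\sum_{k=0}^{N-1}W(k)$. The next lemma follows Ui's
method~\cite{Ui}. It only needs the agents' bits to be identically distributed,
and they need not be uniform.

\begin{lemma}\label{lem:pot}
Let $0\le\theta'<\overline W$. Every type space has a set $G$ of active types
such that:
\begin{enumerate}
\item If all types in $G$ are truthful, then
$\E[W_i(s_{-i})\mid t_i]\ge\theta'$ for every $t_i\in G$, whatever the other
types play.
\item The expected number of agents whose type is outside $G$ is at most
$1/(2(\overline W-\theta'))$ times the expected number of abstainers.
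\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le n\le N$ put $P(n)=\sum_{k=N-n}^{N-1}(W(k)-\theta')$. Since $W$ is
nondecreasing and at most $\frac12$,
\[
n(\overline W-\theta')\le P(n)\le n/2 .
\]
Let $n_G$ be the number of agents whose type is outside $G$, and choose a set $G$
of active types that minimizes $\E P(n_G)$. Comparing $G$ with the set of all
active types proves the second claim.

Removing a type $t_i$ from $G$ changes $\E P(n_G)$ by
\[
\Pr(t_i)\cdot\E[W(N-1-n_G)-\theta'\mid t_i],
\]
so this quantity is nonnegative. Given $t_i$, the number $N-1-n_G$ counts the
other agents with types in $G$. The agent can ignore the messages of all the
rest, so the first claim follows.\qed
\end{proof}

For $g=\maj_N$, Lemma~\ref{lem:maj} gives $W(0)>0$. By continuity there is a
strategy $s^*\ne\str$ with $0<\price_i(s^*)<W(0)$ for all $i$.

\begin{definition}[The stable competitive protocol]
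Every truthful agent receives everything. If at least two agents are not
truthful, let $i<j$ be the first two of them. Agent $i$ receives $b_0$ if she
plays $s^*$ and $j$ does not. Agent $j$ receives $b_0$ if both play $s^*$. All
other reply bits are independent fair coins.
\end{definition}

\paragraph{Intuition.} As in~\cite{SST}, competition upsets every non-truthful
pure profile. Here the prize is only the center's bit, which is worth too little
to draw an agent away from truthfulness.

\begin{theorem}[Existence]\label{thm:protocol}
Let $0<\theta<1/4$, let $N$ be odd and large enough in terms of $\theta$, and let
$g=\maj_N$. For any price functions with $\price_i(\str)\le\theta$, the stable
competitive protocol has the following properties.
\begin{enumerate}
\item In the original game, truthfulness is its unique pure equilibrium.
\item In every type space it has an equilibrium in which the expected number of
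non-truthful agents is at most $4/(1-4\theta)$ times the expected number of
abstainers.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:maj}, $W(0)\to0$, $W(N-1)\to\frac12$ and
$\liminf\overline W\ge\int_0^1\Psi=\frac14$. Put $\theta'=\theta+W(0)$, and take
$N$ so large that $W(N-1)>\theta$ and
$\overline W-\theta'\ge\frac12(\frac14-\theta)$.

If all the others are truthful, an agent earns at least $W(N-1)-\theta>0$ by
being truthful, and at most $0$ otherwise. So truthfulness is an equilibrium, and
no pure equilibrium has exactly one non-truthful agent. Suppose that there are at
least two, and let $i<j$ be the first two. If neither plays $s^*$, then $i$ gains
by switching to $s^*$. If only $i$ plays it, then $j$ gains by switching to it.
If both play it, then $i$ gains by becoming silent. If only $j$ plays it, then
$j$ gains by becoming silent. This proves the first claim.

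For the second, take $G$ from Lemma~\ref{lem:pot}. Make the types in $G$
truthful, and restrict the other active types to $\{(0,0),s^*,\str\}$. This
finite game has a mixed equilibrium. It remains an equilibrium without the
restrictions. Indeed, any strategy other than $s^*$ and $\str$ receives nothing,
so it is no better than $(0,0)$. A type in $G$ earns at least
$\theta'-\theta=W(0)$, while a non-truthful strategy earns at most $W(0)$. The
bound now follows from Lemma~\ref{lem:pot}.\qed
\end{proof}

\subsection{Optimality}

The existence condition of~\cite{SST} depends on a price function only through
$\price_i(\str)$. Here is its stable counterpart. Call $\theta>0$ \emph{stable}
for a sequence of social functions $(g_N)$ if the following holds. For every
common price function with $\price(\str)=\theta$, and every sequence of type
spaces in which the expected fraction of abstainers tends to $0$, there are
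protocols and equilibria in which the expected fraction of truthful agents tends
to $1$.

\begin{corollary}\label{cor:half}
If $D\to0$ along $(g_N)$, then no $\theta>1/4$ is stable. Every $\theta<1/4$ is
stable for $(\maj_N)$.
\end{corollary}

\begin{proof}
For $\theta>1/4$, choose $\alpha,\eta>0$ with
$(1+\alpha)(\frac14+2\eta)<\theta$. Use the type spaces of
Theorem~\ref{thm:area} with $\varepsilon=1/N$. Their expected fraction of
abstainers is at most $(K+1)/N$. For the price $\theta|p-q|^\alpha$ and large
$N$, Corollary~\ref{cor:steep} gives $M<1$. The second claim follows from
Theorem~\ref{thm:protocol}.\qed
\end{proof}

For informed protocols the whole area rule is tight. Fix one price function,
common to all agents and independent of $N$, and let
\[
\Phi(u)=\int_0^u\big(\Psi(r)-C(r)\big)\,dr .
\]
Let $u_-$ and $u_+$ be the smallest and the largest maximizer of $\Phi$ on
$[0,1]$.

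\begin{theorem}[Optimality]\label{thm:informed}
For every $\varepsilon>0$ there are $\delta>0$ and $N_0$ such that the following
hold.
\begin{enumerate}
\item For every $N$ and every $g$ with $D\le\delta$, in the type spaces of
Theorem~\ref{thm:area} with $\eta=\delta$, no equilibrium of an informed protocol
uses a precision above $u_++\varepsilon$.
\item Let $g=\maj_N$ with $N\ge N_0$. In every type space whose expected fraction
of abstainers is at most $\delta$, some informed protocol has an equilibrium
whose expected average precision is at least $u_--\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity there is $c>0$ such that $\Phi(u)\le\max\Phi-c$ for all $u\in[0,1]$
outside $(u_--\frac\varepsilon2,\,u_++\frac\varepsilon2)$. Take
$0<\delta<\frac c2\min\{1,\varepsilon\}$, and take $N_0$ such that
$\gamma_N\le\delta/2$ for $N\ge N_0$.

Suppose that $M>u_++\varepsilon$ in the first claim. Then~\eqref{eq:area} with
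$u=u_+$, together with $\Psi_g\le\Psi+D$, gives
$c\le\Phi(u_+)-\Phi(M)\le2\delta$. This is a contradiction.

For the second claim, assign to every type a number $z_i(t_i)\in[0,1]$, equal to
$0$ for abstaining types. Put $\bar z=\frac1N\sum_iz_i(t_i)$. Choose the
assignment to maximize the continuous function
\[
Q=\E\Big[\int_0^{\bar z}\Psi(r)\,dr
-\frac1N\sum_{i=1}^N\int_0^{z_i(t_i)}\big(C(r)+\gamma_N\big)\,dr\Big].
\]
If $z_i(t_i)>0$, then the left derivative of $Q$ in this variable is nonnegative.
As $C$ is left-continuous, this says that
\begin{equation}\label{eq:foc}
C(z_i(t_i))\le\E[\Psi(\bar z)\mid t_i]-\gamma_N .
\end{equation}
The protocol asks each type for a fixed cheapest strategy of precision at least
$z_i(t_i)$, and for $(0,0)$ if $z_i(t_i)=0$. She receives everything if she
complies, and nothing otherwise. By~\eqref{eq:foc} and Lemma~\ref{lem:maj},
compliance earns at least $0$ when the others comply. A deviation earns at most
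$0$. So compliance is an equilibrium, and its average precision is at least
$\bar z$.

It remains to bound $\bar z$. Assigning $u_-$ to all active types shows that the
maximal $Q$ is at least $\max\Phi-\delta/2-\gamma_N\ge\max\Phi-\delta$. Since
$z\mapsto\int_0^zC$ is convex, we also have $Q\le\E\,\Phi(\bar z)$. Hence
\[
\Pr\big(\bar z\le u_--\tfrac\varepsilon2\big)\le\delta/c\le\varepsilon/2,
\]
and therefore $\E\bar z\ge u_--\varepsilon$.\qed
\end{proof}

\section{Beyond Uniform Bits}\label{sec:biased}

In this section the bits are independent but may have any biases.
Lemma~\ref{lem:part} is unaffected. We prove a bound that needs no permanent
abstainers, for any $N$ and $g$, at the cost of a larger constant. It rests on
the fact that two disjoint groups cannot both predict $g$ well.

\begin{lemma}\label{lem:two}
For disjoint sets $R,T,T'\subseteq\{0,\dots,N\}$,
\[
e(R\cup T)+e(R\cup T')\ge2(\sqrt2-1)\,e(R).
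\]
\end{lemma}

\begin{proof}
Put $\kappa=2(\sqrt2-1)$, so that $1-\kappa^2/4=\kappa$. Condition on the bits in
$R$. Exchanging the two values of $g$ if necessary, assume that
$\mu=\Pr(g=1)\le\frac12$. The two optimal guesses are now independent. Let
$\nu,\nu'$ be their means, let $\sigma=\nu+\nu'$, and let $E$ be the sum of their
error probabilities. It suffices to show that $E\ge\kappa\mu$.

Comparing means gives $E\ge|\sigma-2\mu|$. So we may assume that
$\sigma=(2+z)\mu$ with $|z|<\kappa$. When the guesses differ, one of them is
wrong. Thus
\[
E\ge\sigma-2\nu\nu'\ge\sigma\Big(1-\frac\sigma2\Big)
\ge(2+z)\mu\Big(1-\frac{2+z}4\Big)=\Big(1-\frac{z^2}4\Big)\mu\ge\kappa\mu .
\]
\qed
\end{proof}

Let $A_i=e(\{i\})$ and $D_i=e(\{i\})-e(\{0,i\})$ be the values to agent $i$ of
the answer and of the center's bit. The original game has a protocol with a
truthful equilibrium whenever $\price_i(\str)\le A_i$ for all $i$. Put
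\[
B_i=D_i+(2-\sqrt2)(A_i-D_i).
\]

\begin{theorem}\label{thm:biased}
For every $N$ and $\varepsilon\in(0,1)$ there is a type space in which nobody
abstains with probability at least $1-\varepsilon$, and for which the following
holds. Take any independent bits, any $g$, and any numbers $\theta_i>B_i$. Let
$\price_i(p,q)=\theta_i|p-q|^\alpha$ with $\alpha>0$ small enough. Then every
strategy used in an equilibrium of an informed protocol has $|p-q|<\varepsilon$.
\end{theorem}

\begin{proof}
Take an integer $L\ge2N/\varepsilon$. Draw $\omega$ uniformly from
$\{1,\dots,L\}$ and, independently, a uniform permutation $\pi$ of the agents.
Put $t_i=\omega+\pi(i)-1$. A type is active exactly when $N\le t_i\le L$. Nobody
abstains with probability at least $1-2N/L$, and every active type regards $\pi$
as uniform.

Choose $\delta\in(0,\varepsilon)$ with $B_i+N\delta<\theta_i$ for all $i$. Let
$\alpha$ be so small that $\theta_i\delta^\alpha>B_i+N\delta$ for all $i$. We
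show by induction on $t$ that types $t$ use only strategies with $|p-q|<\delta$.
This is clear for abstaining types.

Consider an active type $t$ of agent $i$. Let $T$ and $T'$ be the sets of agents
with higher and with lower types. By induction, the agents in $T'$ have
$|p-q|<\delta$. The message of such a strategy $(p,q)$ can be coupled with that
of the silent strategy $(p,p)$ so that they differ with probability less than
$\delta$. The messages from $T$ are no more informative than the bits in $T$.
Hence
\[
W_i(s_{-i})\le A_i-e(\{0,i\}\cup T)+N\delta .
\]
Given $t_i=t$, the sets $T$ and $T'$ have the same distribution. So
Lemma~\ref{lem:two} yields
\[
\E[W_i(s_{-i})\mid t_i=t]\le A_i-(\sqrt2-1)(A_i-D_i)+N\delta=B_i+N\delta .
\]
A strategy with $|p-q|\ge\delta$ costs more than this, and Lemma~\ref{lem:part}
excludes it.\qed
\end{proof}

The constant $2-\sqrt2$ cannot be replaced by anything below
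$2-1/\ln2\approx0.557$.

\begin{example}
Let each agent's bit equal $0$ with probability $2^{-1/N}$, and let
$g=b_1\vee\dots\vee b_N$. The least error given $k$ of these bits is
$2^{-k/N}-\frac12$. Thus $D_i=0$, $A_i\to\frac12$, and
\[
W(k)=2^{-1/N}-2^{-(k+1)/N},\qquad
\overline W\to1-\frac1{2\ln2}\approx0.2787 .
\]
Suppose that $\price_i(\str)\le\theta<\overline W$ for all $i$. Give truthful
agents everything and the others nothing. Take $G$ from Lemma~\ref{lem:pot} with
$\theta'=\theta$, and argue as in Theorem~\ref{thm:protocol}. In every type space
this gives an equilibrium in which the expected number of non-truthful agents is
at most $1/(2(\overline W-\theta))$ times the expected number of abstainers. So
with biased bits, prices above $1/4$ can be stable.
\end{example}

\section{Future Work}

We found the largest price at which truthfulness can be kept stable for every
shape of the price function, when bits are uniform and the center's bit has
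negligible value. Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:informed} attains the area rule with a center who observes
types. For ordinary protocols we proved tightness only in the worst case over
price functions. What can they achieve for a given price function?
\item For biased bits, the best constant in Theorem~\ref{thm:biased} lies between
$2-1/\ln2$ and $2-\sqrt2$. Is the disjunction of rare bits extremal?
\item Our bounds use the timeline of~\cite{SST}, in which agents pay before they
hear anything about the others. How much prior communication is needed to recover
the price $1/2$?
\end{itemize}

\appendix
\section{The Value of Partial Information}\label{app}

Let $\ell(z)=\min\{z,1-z\}$, and let $x$ be uniform on $\{-1,1\}^n$. We identify
a function $f:\{-1,1\}^n\to[0,1]$ with its multilinear polynomial
$\sum_S\hat f(S)\prod_{j\in S}z_j$. On $[-1,1]^n$ this polynomial takes values in
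$[0,1]$, and $|\partial_jf|\le\frac12$. The low-degree influences
\[
I_j^d(f)=\sum_{S\ni j,\ |S|\le d}\hat f(S)^2
\]
satisfy $\sum_jI_j^d(f)\le d$. We use two published results.

\begin{itemize}
\item \emph{Hypercontractivity}~\cite[Theorem 9.21]{OD}. A multilinear polynomial
$u$ of degree at most $d$ satisfies $\|u(x)\|_3\le2^{d/2}\|u(x)\|_2$.

\item \emph{Two-function Majority is Stablest}~\cite[Theorem 3.1]{DMR}. For all
$\rho\in(0,1)$ and $\gamma>0$ there are $d$ and $\tau>0$ with the following
property, for every $n$. If $f,h:\{-1,1\}^n\to[0,1]$ satisfy
$\min\{I_j^d(f),I_j^d(h)\}<\tau$ for all $j$, then
\begin{equation}\label{eq:dmr}
\E[h(x)f(\rho x)]\le\Pr(Z>a,\ Z'>a')+\gamma .
\end{equation}
Here $Z,Z'$ are jointly normal and standard, with correlation $\rho$, and
$a,a'\in[-\infty,\infty]$ are given by $\Pr(Z>a)=\E f(x)$ and
$\Pr(Z'>a')=\E h(x)$.
\end{itemize}

\begin{lemma}\label{lem:gauss}
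Let $Z,Z'$ be jointly normal and standard, with correlation $\cos\varphi$, where
$0<\varphi<\pi/2$. For all $a,a'$, the probability that exactly one of $Z>a$ and
$Z'>a'$ occurs is at least $\frac{2\varphi}\pi\,\ell(\Pr(Z>a))$.
\end{lemma}

\begin{proof}
We may assume that $a$ is finite. The probability in question is
\[
\Pr(Z>a)+\Pr(Z'>a')-2\Pr(Z>a,\ Z'>a').
\]
We have $\Pr(Z>a\mid Z')\ge\frac12$ exactly when $Z'\cos\varphi\ge a$. So the
probability is smallest at $a'=a/\cos\varphi$, where it equals
$H(\varphi)=\E\,\ell(\Pr(Z>a\mid Z'))$.

By Plackett's identity, the derivative of $\Pr(Z>a,Z'>a')$ with respect to the
correlation is the joint density at $(a,a')$. At $a'=a/\cos\varphi$ this density
is $e^{-a'^2/2}/(2\pi\sin\varphi)$. The derivative of the displayed probability
with respect to $a'$ vanishes there. Therefore
\[
H'(\varphi)=\frac1\pi\exp\Big(-\frac{a^2}{2\cos^2\varphi}\Big).
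\]
This is nonincreasing, so $H$ is concave. Its limits at $0$ and $\pi/2$ are $0$
and $\ell(\Pr(Z>a))$, and it lies above the chord between them.\qed
\end{proof}

\begin{lemma}\label{lem:pred}
For every $\eta>0$ there are $d$ and $\tau>0$ such that the following holds for
all $n$ and all $r\in[0,1]$. Let $f:\{-1,1\}^n\to[0,1]$ have mean $\mu$, and let
$I_j^d(f)<\tau$ for all $j$. Let $y_1,\dots,y_n$ be independent, with mean zero
and values in $[-1,1]$. Suppose that $\E y_j^2\le r$ for all $j$, with at most
one exception. Then
\[
\E\,\ell(f(y))\ge\ell(\mu)\,\frac2\pi\arccos\sqrt r-\eta .
\]
\end{lemma}

\begin{proof}
It is enough to find $d$ and $\tau$ for each fixed $r\in(0,1)$. Indeed, the claim
is trivial for $r$ near $1$. Any other $r$ can be rounded up to a finite grid in
$(0,1)$ while changing the right side by at most $\eta/2$. We then use error
$\eta/2$ at the grid points, and take the largest $d$ and the smallest $\tau$.

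Fix $r$, and put $\rho=\sqrt r$ and $\gamma=\eta/6$. Choose a polynomial
$\tilde\ell$ and a number $B>0$ such that $|\tilde\ell-\ell|\le\gamma$ and
$|\tilde\ell'''|\le B$ on $[0,1]$. Choose $d$ large, and then $\tau$ small, so
that~\eqref{eq:dmr} applies and
\[
\lambda:=8\cdot3^dd\sqrt\tau+4\sup_{k>d}kr^{k-1}\le\min\{\gamma^3,\gamma/B\}.
\]

\emph{Step 1: third moments.} Fix $j$. Let $z_k$, $k\ne j$, be any independent
variables in $[-1,1]$ with mean zero and variance at most $r$. Write
$\partial_jf=u+v$, where $u$ collects the terms that come from sets $S$ with
$|S|\le d$. Since $|u+v|\le1$, considering the cases $|u|\ge|v|$ and $|u|<|v|$
gives $|\partial_jf|^3\le8|u|^3+4v^2$.

Given $z$, draw independent signs with means $z_k$. Unconditionally they are
uniform, and the conditional mean of $u$ at these signs is $u(z)$. By Jensen's
inequality and hypercontractivity,
\[
\E|u(z)|^3\le\E|u(x)|^3\le2^{3d/2}I_j^d(f)^{3/2}\le3^d\sqrt\tau\,I_j^d(f).
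\]
The monomials of $v$ are orthogonal. Hence $\E|\partial_jf(z)|^3\le\lambda_j$,
where
\[
\lambda_j=8\cdot3^d\sqrt\tau\,I_j^d(f)+4\sum_{S\ni j,\ |S|>d}r^{|S|-1}\hat f(S)^2 .
\]
These numbers do not depend on the law of $z$, and $\sum_j\lambda_j\le\lambda$.

\emph{Step 2: the exception.} If coordinate $i$ is exceptional, replace $y_i$ by
$0$. This changes $\E\,\ell(f(y))$ by at most
$\E|\partial_if(y)|\le\lambda^{1/3}\le\gamma$. Now all variances are at most $r$.

\emph{Step 3: symmetric noise.} Let $\rho_j=(\E y_j^2)^{1/2}\le\rho$, and take
$x$ independent of $y$. Replace $y_j$ by $\rho_jx_j$, one coordinate at a time.
At step $j$ write $f=f|_{z_j=0}+z_j\partial_jf$, and expand $\tilde\ell$ to
second order around $f|_{z_j=0}$. The two choices of $z_j$ have the same first
two moments and are independent of the other coordinates. So, by Step~1,
$\E\,\tilde\ell(f)$ changes by at most $2\cdot\frac B6\lambda_j$. Altogether,
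$\E\,\ell(f)$ changes by at most $2\gamma+B\lambda/3\le3\gamma$.

The function $\ell\circ f$ is concave in each coordinate. So raising each
$\rho_j$ to $\rho$ cannot increase its mean. For the original $y$ we conclude
that
\[
\E\,\ell(f(y))\ge\E\,\ell(f(\rho x))-4\gamma .
\]

\emph{Step 4: the Gaussian bound.} Let $h(x)$ be the indicator of
$f(\rho x)>\frac12$. Then
$\ell(f(\rho x))=f(\rho x)+h(x)-2h(x)f(\rho x)$. By~\eqref{eq:dmr} and
Lemma~\ref{lem:gauss}, its mean is at least
$\ell(\mu)\frac2\pi\arccos\rho-2\gamma$. The errors add up to $6\gamma=\eta$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:value}]
Take $d$ and $\tau$ from Lemma~\ref{lem:pred}, and put $K=2d/\tau$. For
$c\in\{0,1\}$, let $g_c$ be $g$ with $b_0=c$, viewed as a function of
$x_1,\dots,x_N$. Let $J$ contain the agents $j$ with $I_j^d(g_c)\ge\tau$ for some
$c$. Then $|J|\le K$. If $g$ is symmetric, then $J$ contains all agents or none,
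so it is empty when $N>K$. Let $f_c$ be $g_c$ with the variables in $J$ set to
$0$. It has the same mean $\mu_c$ as $g_c$, and $I_j^d(f_c)<\tau$ for all $j$.

Fix $i\notin J$. Put $y_i=x_i$, and $y_j=\E[x_j\mid s_j,m_j]$ for the other
agents. These variables are independent of each other and of $b_0$. They have
mean zero and vanish on $J$, and $\E y_j^2=\E\,r(s_j)\le r$ for $j\ne i$. Given
$b_0=c$, $b_i$, and the other agents' strategies and messages, the $x_j$ are
independent with means $y_j$. So the conditional probability that $g=1$ is
$f_c(y)$. By Lemma~\ref{lem:pred},
\[
\E\,e_i(s_{-i})=\frac12\sum_c\E\,\ell(f_c(y))
\ge\frac{\ell(\mu_0)+\ell(\mu_1)}2\cdot\frac2\pi\arccos\sqrt r-\eta .
\]
The first factor is $e(\{0\})=A-D$, and $e(\{i\})\le A$. Therefore
\[
\E\,W_i(s_{-i})\le A-(A-D)\frac2\pi\arccos\sqrt r+\eta=\Psi_g(r)+\eta .
\]
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:maj}]
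Let $R$ be the sum of the signs of the $N-1$ agents other than $i$. It is even
and symmetrically distributed, and $\Pr(R=0)>0$. Suppose that $x_i=1$. Then the
probability that $g=0$ is $\Pr(R>-3)>\frac12$ if $x_0=1$, and $\Pr(R>1)<\frac12$
if $x_0=-1$. So the center's bit strictly improves the guess, and
$e(\{i\})>e(\{0,i\})$. For all $x_0$ and $x_i$, the conditional probability that
$g=0$ is within $\Pr(|R|\le3)$ of $\frac12$. This tends to $0$, so
$e(\{0,i\})\to\frac12$. The same follows for $e(\{0\})$ and $e(\{i\})$.

Suppose that the last claim fails. Write $\bar r$ for the average precision. Then
there are $c>0$ and a sequence of profiles, with $N\to\infty$, along which
$W_i(s_{-i})\le\Psi(\bar r)-c$ and $\bar r$ converges to some $r$. Since
$W_i\ge0$, we have $r>0$. The pairs $(x_j,y_j)$ are independent, bounded and
centered, and $\E x_jy_j=\E y_j^2=r(s_j)$. By the central limit theorem,
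\[
\frac1{\sqrt N}\Big(2x_0+\sum_{j=1}^Nx_j,\ \sum_{j\ne0,i}y_j\Big)
\]
converges to a centered normal pair with variances $1$ and $r$ and correlation
$\sqrt r$. By Sheppard's formula, the signs of such a pair differ with
probability $\frac1\pi\arccos\sqrt r=\frac12-\Psi(r)$. Agent $i$ can guess by the
sign of the second coordinate. Hence $\liminf W_i(s_{-i})\ge\Psi(r)$, a
contradiction.\qed
\end{proof}

\end{document}
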